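# Running Aground: Sharp Rank Bounds for Condition Number Regularization of Pruned Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Condition number regularization is meant to keep weight matrices invertible and well conditioned. The regularizer of Nenov, Haider and Balazs has two guarantees to this effect: its non-zero minimizers have full rank, and its gradient steps lower the condition number. This paper determines how much of them remains when a $\nu\times\nu$ layer is pruned. On masks that admit an invertible matrix, the smallest rank of a local minimizer at fixed Frobenius norm is $\Theta(\sqrt\nu)$. With $d$ weights in every row and column it is $\Theta(\nu/d+\sqrt{\nu d})$. The extremal matrices are explicit and attract gradient descent from open sets of initializations. We also show that no regularizer can retain the descent guarantee, because on a mask of density about one half the condition number itself has a local minimum of value about $\sqrt\nu$.

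## 1. Introduction

Pruning fixes many weights of a network at zero. This saves memory, but it can damage signal propagation [2] and lower the rank of the weight matrices [3]. One remedy is to minimize an orthogonality penalty over the remaining weights [2]. Another is to generate the mask together with an orthogonal initialization [4].

For dense layers, Nenov, Haider and Balazs [1] proposed the regularizer

$$
r(S)=\frac12\|S\|_2^2-\frac1{2\nu}\|S\|_F^2,\qquad S\in\mathbb R^{\nu\times\nu}. \tag{1.1}
$$

They proved that its non-zero minimizers have full rank and condition number one [1, Theorem 2.1]. They also proved that a small gradient step lowers the condition number whenever the largest singular value is simple [1, Theorem 3.2]. The regularizer has since been taken up for model immunization [5]. One of its stated purposes is to exclude low-rank matrices whose non-zero singular values are all equal.

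We show that these matrices return as attractors once the layer is pruned, and we determine up to absolute constants how small their rank can be. Spurious minima of the training loss are known for sparse networks [6], and failures of an orthogonality penalty have been observed for square convolutional layers [7]. The minima studied here involve no data, and they occur on masks where the regularizer attains zero at an orthogonal matrix. We know of no earlier bound on their rank in either direction.

Section 2 states the rank bounds and Section 3 treats gradient descent. Section 4 constructs the extremal matrices from a sparse tight frame that cannot be deformed within its zero pattern. The longer proofs and a comparison with a smooth regularizer are in the appendix.

## 2. Matrix Regularization under a Mask

Let $\sigma_1(S)\ge\dots\ge\sigma_\nu(S)$ be the singular values of $S$. We put $\kappa(S)=\sigma_1(S)/\sigma_\nu(S)$, with $\kappa=\infty$ for singular matrices. For invertible matrices this agrees with [1]. Inner products of matrices are Frobenius inner products.

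A *mask* is a set $E$ of matrix positions. We write $\mathbb R^E$ for the space of matrices vanishing outside $E$, and $P_E$ for the orthogonal projection onto it. A square mask is *admissible* if $\mathbb R^E$ contains an invertible matrix. By the determinant expansion, it then contains a permutation matrix, at which $r=0$ and $\kappa=1$. A mask is *$d$-regular* if it has exactly $d\ge1$ positions in every row and column. By König's theorem, such a mask is a disjoint union of the supports of $d$ permutation matrices, so it is admissible.

Since $r$ is homogeneous of degree two, shrinking $S$ lowers any positive value of $r$ without improving the conditioning. We therefore call $S\in\mathbb R^E\setminus\{0\}$ *locally optimal* if it is a local minimizer of $r$ among the matrices in $\mathbb R^E$ of the same Frobenius norm. In terms of the stable rank,

$$
\operatorname{sr}(S)=\frac{\|S\|_F^2}{\|S\|_2^2}\le\operatorname{rank}S,
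\qquad
r(S)=\frac{\|S\|_F^2}{2}\left(\frac1{\operatorname{sr}(S)}-\frac1\nu\right).
$$

Thus the locally optimal matrices are the local maximizers of $\operatorname{sr}$ on $\mathbb R^E\setminus\{0\}$. Without pruning they all have stable rank $\nu$, because any singular value below $\sigma_1$ can be raised. The next theorem, proved in Appendix C, gives the part of this that survives.

**Theorem 2.1.** *Let $S$ be locally optimal for an admissible $\nu\times\nu$ mask $E$.*

*(a) We have $\operatorname{sr}(S)\ge\sqrt{\nu/20}$.*

*(b) If $E$ is $d$-regular, then $\operatorname{sr}(S)\ge c\,(\nu/d+\sqrt{\nu d})$, where $c>0$ is an absolute constant.*

The matching examples are *partial isometries*. These are matrices $W=UV^T$, where $U$ and $V$ each have $\rho\ge1$ orthonormal columns. Both their rank and their stable rank equal $\rho$.

**Definition 2.2.** A possibly rectangular partial isometry $W=UV^T\in\mathbb R^E$ is *rigid for $E$* if $H=0$ is the only matrix in $\mathbb R^E$ for which $U^THV$ is skew-symmetric.

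The definition does not depend on the factorization. It is a condition of the same type as the vanishing defect used to isolate unitary matrices with prescribed moduli [8].

**Lemma 2.3.** *Let $W$ be square and rigid for $E$. There is $\gamma\in(0,1]$ such that*

$$
\|W+H\|_2\ge1+\gamma\|H\|_F\qquad\text{for all }H\in\mathbb R^E\text{ with }\langle W,H\rangle=0. \tag{2.1}
$$

*In particular, $W$ is locally optimal, and strictly so.*

*Proof.* For such an $H\ne0$, the symmetric part $M$ of $U^THV$ is non-zero and has trace $\langle W,H\rangle=0$. Hence $\lambda_{\max}(M)>0$. Compactness and homogeneity give $\lambda_{\max}(M)\ge\gamma\|H\|_F$, and

$$
\|W+H\|_2\ge\|I+U^THV\|_2\ge1+\lambda_{\max}(M).
$$

Every matrix of $\mathbb R^E$ near $W$ is a positive multiple of some $W+H$ with $H\perp W$ small. For $0<h=\|H\|_F\le2\gamma$ we get $\operatorname{sr}(W+H)\le(\rho+h^2)/(1+\gamma h)^2<\rho$. ∎

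Our main theorem shows that neither part of Theorem 2.1 can be improved beyond a constant factor. It is proved in Section 4.

**Theorem 2.4.** *There is an absolute constant $C$ with the following properties.*

*(a) For every $\nu$, some admissible $\nu\times\nu$ mask with at most $50\nu$ positions carries a rigid partial isometry of rank at most $C\sqrt\nu$.*

*(b) For all $1\le d\le\nu/2$, some $d$-regular $\nu\times\nu$ mask carries a rigid partial isometry of rank at most $C(\nu/d+\sqrt{\nu d})$.*

For $d>\nu/2$, Theorem 2.1(b) already gives rank of order $\nu$. So the worst rank on $d$-regular masks is $\Theta(\nu/d+\sqrt{\nu d})$ for all $1\le d\le\nu$. This is linear in $\nu$ at both ends of the range and drops to $\Theta(\nu^{2/3})$ at $d\asymp\nu^{1/3}$.

## 3. Descent Steps

Applying the gradient formula of [1, Theorem 3.1] to the unpruned weights gives the iteration

$$
S_{k+1}=S_k-\lambda_kP_E\Big(\sigma_1(S_k)\,u_kv_k^T-\frac1\nu S_k\Big), \tag{3.1}
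$$

where $(u_k,v_k)$ is any leading pair of unit singular vectors of $S_k$. No normalization is applied. The following theorem shows that the ray through a rigid matrix attracts this iteration. Both theorems of this section are proved in Appendix C.

**Theorem 3.1.** *Let $W\in\mathbb R^{\nu\times\nu}$ be rigid for $E$, of rank $\rho<\nu$, and let $\gamma$ be as in (2.1). Suppose that*

$$
S_0=\alpha_0(W+H_0),\qquad \alpha_0>0,\quad H_0\in\mathbb R^E,\quad H_0\perp W,\quad\|H_0\|_F\le\gamma/4,
$$

*and that $0<\lambda_k\le\gamma^2/40$ with $\sum_k\lambda_k=\infty$. Then every iterate has the same form $S_k=\alpha_k(W+H_k)$, and*

$$
\limsup_{k\to\infty}\frac{\sigma_{\rho+1}(S_k)}{\sigma_1(S_k)}
\le\limsup_{k\to\infty}\|H_k\|_F
\le\frac{10}\gamma\limsup_{k\to\infty}\lambda_k .
$$

*In particular, $\kappa(S_k)\to\infty$ if $\lambda_k\to0$.*

These starting points contain an open cone in $\mathbb R^E$, and almost all of them are invertible if $E$ is admissible. On the masks of Theorem 2.4(a), descent from them with $\lambda_k\to0$ sends all but $O(\sqrt\nu)$ of the normalized singular values to zero.

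One might hope that another regularizer restores the monotone decrease of $\kappa$. The obstruction, however, lies in $\kappa$ itself.

**Theorem 3.2.** *Let $\nu=2^n-1$ with $n\ge3$, and index rows and columns by $\mathbb F_2^n\setminus\{0\}$. Put $N_{\xi x}=1$ if $\xi\cdot x=0$ and $N_{\xi x}=0$ otherwise. The support $E$ of $N$ is $(\nu-1)/2$-regular, the singular value $\sigma_1(N)$ is simple, and*

$$
\kappa(N)=\frac{\nu-1}{\sqrt{\nu+1}}.
$$

*Up to scaling, $N$ is a strict local minimizer of $\kappa$ on $\mathbb R^E$.*

No small step from $N$ within the mask lowers $\kappa$, whatever its direction. Thus [1, Theorem 3.2] does not extend to pruned layers for any regularizer. Excluding a null set does not help. By strictness, a continuous path that starts close enough to $N$ and never increases $\kappa$ stays at $\kappa\ge\kappa(N)$.

*Remark 3.3.* It is observed in [1] that a random initialization almost surely has a simple largest singular value. At the attractors in Theorem 3.1 this singular value has multiplicity $\rho$. So the exceptional null set governs the long-run behavior of an open set of initializations.

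## 4. Explicit Examples

Rigidity is preserved by transposition, direct sums and Kronecker products, and by removing mask positions at which the matrix vanishes (Appendix A). With these operations, all our examples are assembled from one family of tall matrices.

### 4.1. Basic Building Block

A rigid matrix with $t$ orthonormal columns has at most $t(t+1)/2$ mask positions, by counting equations. The next theorem attains this order with a bounded number of entries per row. Its proof is in Appendix B.

**Theorem 4.1.** *Let $q\ge29$ be prime, $b=312q^2$ and $t=300q$. There is a matrix $A\in\mathbb R^{b\times t}$ with $A^TA=I$ that is rigid for its own support. Its rows are of two kinds: ordinary rows have $24$ non-zero entries and special rows have $25$. Each column has $24q$ non-zero entries in ordinary rows and $q$ in special rows.*

### 4.2. Arbitrary Masks

*Proof of Theorem 2.4(a).* Let $W=A\oplus A^T$. This is a square partial isometry of order $\nu_q=b+t$ and rank $2t\le34\sqrt{\nu_q}$. Let $E$ consist of its support and the diagonal of its upper right $b\times b$ block. Then $|E|=15312q^2\le50\nu_q$. The mask is admissible because

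$$
\begin{pmatrix}A&I\\0&A^T\end{pmatrix}
$$

is invertible: $Ax+y=0$ and $A^Ty=0$ imply $x=0$ and $y=0$.

For rigidity, take $U=A\oplus I_t$ and $V=I_t\oplus A$. A matrix $H\in\mathbb R^E$ satisfies

$$
H=\begin{pmatrix}H_1&D\\0&H_2^T\end{pmatrix},\qquad
U^THV=\begin{pmatrix}A^TH_1&A^TDA\\0&H_2^TA\end{pmatrix},
$$

where $D$ is diagonal and $H_1,H_2$ vanish outside the support of $A$. Suppose that $U^THV$ is skew-symmetric. Then $H_1=H_2=0$ by the rigidity of $A$, and $A^T(DA)=0$. Since $DA$ also vanishes outside the support of $A$, rigidity gives $DA=0$. No row of $A$ is zero, so $D=0$.

For a general order $\nu$ we take a direct sum. While the order $n$ that remains to be filled is at least $\nu_{29}$, add the block for the largest prime $q$ with $\nu_q\le n$. By Bertrand's postulate, $\nu_q>n/4$. The ranks of these blocks therefore sum to at most $34\sqrt\nu\sum_{k\ge0}(3/4)^{k/2}$. Fill the remainder with an identity matrix on the diagonal mask, which is rigid and has rank at most $\sqrt{\nu_{29}\nu}$. ∎

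For $q=29$, the block has order $271092$ and rank $17400$.

### 4.3. Regular Masks

The matrix $K=A\otimes A^T$ is square of order $bt=93600q^3$, has rank $t^2=90000q^2$, and is rigid for its support. This already exhibits the exponent $2/3$. It remains to reach exact regularity and all values of $\nu$ and $d$.

*Proof of Theorem 2.4(b).* The *band of width $w$* in an $m\times m$ matrix is the $w$-regular mask $\{(x,x+y):x\in\mathbb Z_m,\ 0\le y<w\}$. For $w\le m/2$ it carries no non-zero skew-symmetric matrix, so $I_m$ is rigid for it.

Give each position in the support of $A$ weight $25$ if its row is ordinary and weight $24$ if its row is special. The weights sum to $600$ in each row and to $624q$ in each column. Their products define integer weights $1\le\omega_e\le625$ on the support of $K$. These sum to $\Delta q$ in every row and column, where $\Delta=374400$.

Suppose that $q$ is a prime with $29\le q\le d/\Delta$. Put

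$$
j=\lceil d/(\Delta q)\rceil,\qquad m=1250j,\qquad W_q=K\otimes I_m .
$$

For $i\in\{1,j\}$, form a mask $E_i$ by replacing each position $e$ in the support of $K$ by the band of width $i\omega_e$. Then $E_i$ is $i\Delta q$-regular, and $\operatorname{supp}W_q\subseteq E_1\subseteq E_j$. All widths are at most $m/2$, so $W_q$ is rigid for $E_j$ by Lemma A.1.

The difference $E_j\setminus E_1$ is regular or empty, and so splits into supports of permutation matrices. Adding $d-\Delta q$ of them to $E_1$ gives a $d$-regular mask for which $W_q$ is rigid. Since $j\le2d/(\Delta q)$, the order $n_q$ of $W_q$ satisfies

$$
n_q\le625q^2d,\qquad \operatorname{rank}W_q=n_q\,t/b\le n_q/q .
$$

We again fill the order $\nu$ by a direct sum. Let $n$ be the remaining order and put

$$
x=\min\Big\{d/\Delta,\ \sqrt{n/(1250d)}\Big\}.
$$

While $x\ge29$, add $W_q$ for the largest prime $q\le x$. Then $q>x/2$ and $n_q\le n/2$, so the remaining order stays at least $2d$. The rank added is at most

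$$
\frac{2n_q}{x}\le\frac{2\Delta n_q}d+2\sqrt{1250d}\,\frac{n_q}{\sqrt n}
\le\frac{2\Delta n_q}d+4\sqrt{1250d}\,\big(\sqrt n-\sqrt{n-n_q}\big).
$$

These ranks sum to at most $2\Delta\nu/d+4\sqrt{1250\nu d}$.

Once $x<29$, finish with $I_n$ on the band of width $d$. If $d<29\Delta$, then $n\le29\Delta\nu/d$. Otherwise $n<1250\cdot29^2d$, and so $n\le29\sqrt{1250\nu d}$. ∎

## 5. Conclusion

Under pruning, the full-rank guarantee for the regularizer (1.1) weakens to a local guarantee of order $\sqrt\nu$ on admissible masks and $\nu/d+\sqrt{\nu d}$ on $d$-regular masks. Both orders are attained by attractors of gradient descent. A smooth regularizer with the same zeros keeps rank at least $\nu/3$ at its local minimizers (Appendix D), but no regularizer keeps the monotone decrease of $\kappa$.

These are worst-case results with large constants. They do not bound the probability of reaching an attractor from a random initialization, and the examples say nothing about random masks. We also leave open whether $\kappa$ can have local minima on a mask with values much larger than $\sqrt\nu$.

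# Appendix

## A. Essentials on Rigid Matrices

Write $E_1\oplus E_2$ for the block-diagonal mask, and $E_1\otimes E_2$ for the mask with $\mathbb R^{E_1\otimes E_2}=\mathbb R^{E_1}\otimes\mathbb R^{E_2}$.

**Lemma A.1.** *Let $W_i$ be rigid for $E_i$, $i=1,2$. Then $W_1$ is rigid for every mask between its support and $E_1$. Moreover, $W_1^T$, $W_1\oplus W_2$ and $W_1\otimes W_2$ are rigid for $E_1^T$, $E_1\oplus E_2$ and $E_1\otimes E_2$, respectively.*

*Proof.* Only the Kronecker product needs an argument. Write $W_i=U_iV_i^T$. Rigidity says that the map $\Phi_i(H)=U_i^THV_i$ is injective on $\mathbb R^{E_i}$ and that its image $\mathcal K_i$ contains no non-zero skew-symmetric matrix. The corresponding map for $W_1\otimes W_2$ is $\Phi_1\otimes\Phi_2$. It is injective, with image $\mathcal K_1\otimes\mathcal K_2$.

For $X\in\mathcal K_i$, let $T_iX$ be the orthogonal projection of $X^T$ onto $\mathcal K_i$. The operator $T_i$ is a self-adjoint contraction. If $T_iX=-X$, then $\langle X^T,X\rangle=-\|X\|_F^2$, so $X^T=-X$ and $X=0$. Thus the eigenvalues of $T_i$ lie in $(-1,1]$.

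A non-zero skew-symmetric matrix in $\mathcal K_1\otimes\mathcal K_2$ would be an eigenvector of $T_1\otimes T_2$ with eigenvalue $-1$. But no product of two numbers in $(-1,1]$ equals $-1$. ∎

## B. On the Construction of the Rigid Frame

The starting point is a classical weighing matrix from finite geometry (see [9, 10]). We glue $q^2$ copies of it along their columns. A plain gluing could be deformed by rescaling columns separately in each copy. We remove this freedom by attaching a few rows with a shift.

### B.1. The Weighing Matrices

Let $Q\in\{5,25\}$. Index rows and columns by the non-zero vectors of $\mathbb F_Q^2$ up to sign, and fix representatives. Define the real matrix $B=B^{(Q)}$ by $B_{pu}=\pm1$ if $\det(p,u)=\pm1$, and $B_{pu}=0$ otherwise. Each row and column has $Q$ non-zero entries.

Distinct proportional columns have disjoint supports. Two non-proportional columns $u,u'$ share exactly two rows, given by the solutions of $\det(p,u)=1$, $\det(p,u')=\pm1$. The product $B_{pu}B_{pu'}$ is $1$ in one of these rows and $-1$ in the other. The same holds with rows and columns exchanged, and $B^TB=BB^T=QI$.

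A *rectangle* consists of two distinct rows $p,p'$ and two distinct columns $u,u'$ whose four entries are non-zero. For a real function $h$ on the support of $B$, its *rectangle equation* is

$$
h_{pu}+h_{pu'}=h_{p'u}+h_{p'u'}. \tag{B.1}
$$

With $H_{pu}=B_{pu}h_{pu}$, this says that $(B^TH+H^TB)_{uu'}=0$.

**Lemma B.1.** *For $Q=5$, if $h$ satisfies all rectangle equations, then $h_{pu}$ depends only on $u$.*

*Proof.* Subtracting the column means preserves (B.1). So we may assume $\sum_ph_{pu}=0$ for all $u$, and we must show that $h=0$. Now $B^TH+H^TB=0$. Multiplying by $B$ on the left and by $B^T$ on the right gives $HB^T+BH^T=0$. On every rectangle this reads

$$
h_{pu}+h_{p'u}=h_{pu'}+h_{p'u'}.
$$

Adding (B.1) yields $h_{pu}=h_{p'u'}$.

Identify the support of $B$ with $\mathrm{PSL}_2(\mathbb F_5)$ through the matrices $\pm[p\ u]$ of determinant one. For $\tau\in\mathbb F_5\setminus\{0\}$ put

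$$
M_\tau=\begin{pmatrix}1&-2/\tau\\ \tau&-1\end{pmatrix},\qquad[p'\ u']=[p\ u]M_\tau .
$$

Then $\det(p',u)=\det(p',u')=1$ and $\det(p,u')=-1$, so these vectors form a rectangle. Hence $h$ is invariant under right multiplication by every $M_\tau$. The products

$$
M_1M_{-1}=\begin{pmatrix}3&4\\2&3\end{pmatrix},\qquad
M_1M_2=\begin{pmatrix}2&1\\-1&0\end{pmatrix}
$$

have traces $1$ and $2$, and thus orders $3$ and $5$ in $\mathrm{PSL}_2(\mathbb F_5)\cong A_5$. They generate a subgroup of index at most four. Since $A_5$ is simple of order $60$, this is the whole group. So $h$ is constant, and therefore zero. ∎

From now on let $Q=25$, so that $B$ has order $312$. Call a row or column *special* if its second coordinate is zero, and *ordinary* otherwise. There are $300$ ordinary columns. The *slope* of an ordinary column $u$ is $u_1/u_2\in\mathbb F_{25}$.

For ordinary $u$, the coordinate $p_2$ takes each value exactly once on the line $\det(p,u)=1$. So an ordinary column meets $24$ ordinary rows and one special row. Likewise, an ordinary row meets $24$ ordinary columns. A special row meets $25$ ordinary columns, one of each slope.

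**Lemma B.2.** *Let $h$ be defined on the positions in the support of $B$ whose row and column are ordinary. If $h$ satisfies all rectangle equations among these positions, then $h_{pu}$ depends only on $u$.*

*Proof.* Fix an ordinary column $u$, and take rows $p$ and $p'=p+\tau u$ with $\det(p,u)=1$. Suppose first that $p_2$ and $p'_2$ are linearly independent over $\mathbb F_5$. Consider the rows $\alpha p+\beta\tau u$ and the columns $\alpha'\tau^{-1}p+\beta'u$, where $(\alpha,\beta)$ and $(\alpha',\beta')$ range over $\mathbb F_5^2\setminus\{0\}$. They are all ordinary, because $p_2$ and $\tau u_2$ are independent over $\mathbb F_5$. Moreover,

$$
\det(\alpha p+\beta\tau u,\ \alpha'\tau^{-1}p+\beta'u)=\alpha\beta'-\beta\alpha'.
$$

This submatrix therefore has the support of $B^{(5)}$, and Lemma B.1 gives $h_{pu}=h_{p'u}$. If $p_2$ and $p'_2$ are non-zero and dependent over $\mathbb F_5$, compare both rows with a third row in this column whose second coordinate lies outside $\mathbb F_5p_2$. ∎

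### B.2. Proof of Theorem 4.1

**Construction.** In $\mathbb F_q^2$, join each point $(i,i^2)$ with $i\in\{0,1,2,3,4\}$ to each point $(j,j^2)$ with $j\in\{5,10,15,20,25\}$. The ten points are distinct. The $25$ lines have direction vectors $(1,i+j)$ with $i+j=5,\dots,29$, so no two are parallel. Each line contains two of the ten points, and each of these points lies on five lines.

Fix a bijection between $\mathbb F_{25}$ and these lines. Write the line assigned to the slope of an ordinary column $u$ as

$$
L_u=\{z\in\mathbb F_q^2:\ell_u(z)=\delta_u\},
$$

with a non-zero linear form $\ell_u$.

Define a matrix $A_0$ with rows $(p,z)$ and columns $(u,a)$, where $p$ is any row of $B$, $z\in\mathbb F_q^2$, $u$ is an ordinary column of $B$, and $a\in\mathbb F_q$:

$$
(A_0)_{(p,z),(u,a)}=
\begin{cases}
B_{pu}&\text{if $p$ is ordinary and }a=\ell_u(z),\\
B_{pu}&\text{if $p$ is special and }a=\ell_u(z)+\delta_u,\\
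0&\text{otherwise.}
\end{cases}
$$

Call the row $(p,z)$ ordinary or special according to $p$. The dimensions and the numbers of non-zero entries are then as stated in the theorem.

**Orthogonality.** Distinct columns $(u,a)$ and $(u',a')$ with $u,u'$ proportional have disjoint supports. If $u,u'$ are not proportional, then $z\mapsto(\ell_u(z),\ell_{u'}(z))$ is a bijection. Each of the two common rows of $u,u'$ in $B$ then gives exactly one common row in $A_0$, and the two products cancel. Thus $A_0^TA_0=25qI$, and we put $A=A_0/\sqrt{25q}$.

**Rigidity.** Let $H$ vanish outside the support of $A_0$ and satisfy $A_0^TH+H^TA_0=0$. Whenever $B_{pu}\ne0$, the row $(p,z)$ has exactly one support position among the columns $(u,\cdot)$. Write the entry of $H$ there as $B_{pu}h_{pu}(z)$.

Take a rectangle $p,p',u,u'$ with ordinary rows and columns, and take $z\in\mathbb F_q^2$. The columns $(u,\ell_u(z))$ and $(u',\ell_{u'}(z))$ meet in the rows $(p,z)$ and $(p',z)$. Their equation is (B.1) for $h(z)$. By Lemma B.2 there are functions $c_u$ with

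$$
h_{pu}(z)=c_u(z)\qquad\text{for ordinary }p. \tag{B.2}
$$

Now let $p$ be special, and let $u,u'$ be two of its columns. Their other common row $p'$ is ordinary. Let $w$ be the intersection point of $L_u$ and $L_{u'}$. Since $\ell_u(z)+\delta_u=\ell_u(z+w)$, and similarly for $u'$, the two corresponding columns through the row $(p,z)$ meet again in the row $(p',z+w)$. Their equation is

$$
h_{pu}(z)+h_{pu'}(z)=c_u(z+w)+c_{u'}(z+w). \tag{B.3}
$$

Fix $u$, and let $w$ be either of the two chosen points on $L_u$. The row $p$ has two further columns whose lines pass through $w$. By (B.3), the three differences $h_{pv}(z)-c_v(z+w)$ for these three columns $v$ have pairwise sums zero. Hence they all vanish. Applying this at both chosen points $w,w'\in L_u$ gives

$$
c_u(z+w)=h_{pu}(z)=c_u(z+w')\qquad\text{for all }z. \tag{B.4}
$$

Because $q$ is prime, $w-w'$ generates the additive group $\ker\ell_u$. Every ordinary column meets a special row, so for every $u$ we have $c_u(z)=\varphi_u(\ell_u(z))$ with some function $\varphi_u$.

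By (B.2) and (B.4), $H=A_0D$, where $D$ is diagonal with entries $\varphi_u(a)$. Finally, $0=A_0^TH+H^TA_0=50qD$, so $H=0$. ∎

## C. Proofs

### Proof of Theorem 2.1

Normalize $\|S\|_2=1$ and put $s=\operatorname{sr}(S)=\|S\|_F^2\ge1$. Local optimality says that

$$
\|S+H\|_F^2\le s\|S+H\|_2^2\qquad\text{for all small }H\in\mathbb R^E. \tag{C.1}
$$

**A second-order condition.** At most $4s$ singular values of $S$ exceed $1/2$. Let $U$ and $V$ collect their left and right singular vectors. The space

$$
\mathcal F=\{H\in\mathbb R^E:U^THV=0\}
$$

has codimension at most $16s^2$ in $\mathbb R^E$. We claim that

$$
\|H\|_F^2\le4s\|H\|_2^2\qquad\text{for all }H\in\mathcal F. \tag{C.2}
$$

We may assume $\|H\|_2=1$ and $\langle S,H\rangle\ge0$. Split $S+\varepsilon H$ into blocks along the ranges of $U,V$ and their orthogonal complements. Bounding each block by its norm gives, as $\varepsilon\downarrow0$,

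$$
\|S+\varepsilon H\|_2\le
\left\|\begin{pmatrix}1&\varepsilon\\ \varepsilon&\frac12+\varepsilon\end{pmatrix}\right\|_2
=1+2\varepsilon^2+O(\varepsilon^3).
$$

By (C.1), $s+\varepsilon^2\|H\|_F^2\le s(1+4\varepsilon^2+O(\varepsilon^3))$. This proves (C.2).

**Part (a).** Fix a permutation matrix in $\mathbb R^E$. The matrices in $\mathcal F$ that vanish outside its support and have entries in $[-1,1]$ form a non-empty polytope. A vertex $H$ of this polytope has at least $\nu-16s^2$ entries equal to $\pm1$, and $\|H\|_2\le1$. By (C.2), $\nu-16s^2\le4s$. Hence $\nu\le20s^2$.

**Part (b), the term $\nu/d$.** For $H\in\mathbb R^E$ and small $\varepsilon>0$, (C.1) and Cauchy–Schwarz give

$$
1+\varepsilon\|H\|_2\ge\|S+\varepsilon H\|_2\ge\frac{\|S+\varepsilon H\|_F}{\sqrt s}\ge1+\varepsilon\frac{\langle S,H\rangle}s .
$$

So $\langle S/s,H\rangle\le\|H\|_2$ on $\mathbb R^E$. By Hahn–Banach there is a matrix $Z$ of nuclear norm at most one with $P_EZ=S/s$. Write its singular value decomposition as $Z=\sum_k\theta_ku_kv_k^T$ with $\theta_k>0$. The equality $\langle Z,S\rangle=1$ forces $\sum_k\theta_k=1$ and $Sv_k=u_k$ for all $k$.

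Put $x_i=\sum_k\theta_ku_k(i)^2$ and $y_j=\sum_k\theta_kv_k(j)^2$. Then $\sum_jy_j=1$ and $Z_{ij}^2\le x_iy_j$. Therefore

$$
x_i=(ZS^T)_{ii}=\frac1s\sum_jS_{ij}^2
=s\sum_{j:(i,j)\in E}Z_{ij}^2
\le s\,x_i\sum_{j:(i,j)\in E}y_j .
$$

If row $i$ of $S$ is non-zero, then $x_i>0$ and $1\le s\sum_{j:(i,j)\in E}y_j$. Summing over these rows shows that $S$ has at most $sd$ non-zero rows. By symmetry it has at most $sd$ non-zero columns.

No position of $E$ lies in both a zero row and a zero column of $S$, since a small entry there would violate (C.1). Applied to the $\nu$ positions of a permutation matrix in $\mathbb R^E$, this gives $\nu\le2sd$.

**Part (b), the term $\sqrt{\nu d}$.** If $d^3\le\nu$, then $\sqrt{\nu d}\le\nu/d$ and we are done. We are also done if $16s^2>\nu d/2$. So assume $d^3>\nu$ and $\dim\mathcal F\ge\nu d/2$.

Let $G$ have independent standard Gaussian entries on $E$ and zeros elsewhere. For a $d$-regular mask, [11, Theorem 3.1] states that

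$$
\mathbb E\|G\|_2\le C_1\big(\sqrt d+\sqrt{\log\nu}\big)
$$

with an absolute constant $C_1$. The Gaussian Poincaré inequality bounds the variance of the $1$-Lipschitz function $\|G\|_2$ by one. Since $\log\nu\le3d$, we obtain $\mathbb E\|G\|_2^2\le C_2d$ with an absolute constant $C_2$.

Let $H$ be the orthogonal projection of $G$ onto $\mathcal F$. Then $H=\mathbb E[G\mid H]$, so Jensen's inequality gives $\mathbb E\|H\|_2^2\le C_2d$. Also $\mathbb E\|H\|_F^2=\dim\mathcal F$. Taking expectations in (C.2) yields $\nu d/2\le4C_2sd$. Thus $s\ge\nu/(8C_2)\ge\sqrt{\nu d}/(8C_2)$. ∎

### Proof of Theorem 3.1

We adapt the usual distance estimate for subgradient steps near a sharp minimum (see [12]) to a ray. Consider one step of size $\lambda$ from $\alpha(W+H)$, where $H\perp W$ and $h=\|H\|_F\le\gamma/4$. Put $\sigma=\|W+H\|_2\in[1,5/4]$, and let $Z=uv^T$ for the chosen singular pair. The next iterate is a positive multiple of

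$$
W+H-\eta P_EZ,\qquad \eta=\frac{\lambda\sigma}{1+\lambda/\nu}\in[\lambda/2,\,2\lambda].
$$

In particular, $\eta\le1/20$. Write $P_EZ=\zeta W+Z'$ with $Z'\perp W$. Then $|\zeta|\le1$ and $\|Z'\|_F\le1$. By (2.1),

$$
\langle Z',H\rangle=\langle Z,H\rangle=\sigma-\langle Z,W\rangle\ge\sigma-1\ge\gamma h .
$$

The next iterate is thus a positive multiple of $W+H'$, where $H'=(H-\eta Z')/(1-\eta\zeta)$ is orthogonal to $W$. Using $(1-\eta)^{-2}\le1+3\eta$ and $3h\le\gamma$, we get

$$
\|H'\|_F^2\le(1+3\eta)(h^2-2\eta\gamma h+\eta^2)\le h^2-\eta\gamma h+2\eta^2 .
$$

If $h\ge4\eta/\gamma$, the right side is at most $(h-\eta\gamma/4)^2$. Otherwise it is at most $(5\eta/\gamma)^2$. With $h_k=\|H_k\|_F$, this gives

$$
h_{k+1}\le\max\{h_k-\gamma\lambda_k/8,\ 10\lambda_k/\gamma\}.
$$

By induction, $h_k\le\gamma/4$ for all $k$.

Let $\beta>(10/\gamma)\limsup_k\lambda_k$. For large $k$ we have $h_{k+1}\le\max\{h_k-\gamma\lambda_k/8,\beta\}$. Since $\sum_k\lambda_k=\infty$, the sequence eventually enters $[0,\beta]$ and stays there. Finally, Weyl's inequality gives $\sigma_{\rho+1}(W+H_k)\le h_k$, while $\sigma_1(W+H_k)\ge1$. ∎

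### Proof of Theorem 3.2

Let $\mathbf 1$ be the all-ones vector and $d=(\nu-1)/2$. Each row and column of $N$ has $d$ ones, and two distinct columns share $(\nu-3)/4$ of them. Hence

$$
N^TN=\frac{\nu+1}4I+\frac{\nu-3}4\mathbf 1\mathbf 1^T .
$$

So $\sigma_1(N)=d$ is simple and all other singular values equal $\sqrt{\nu+1}/2$. This gives the value of $\kappa(N)$.

Put $\Pi=I-\mathbf 1\mathbf 1^T/\nu$ and $M(H)=\Pi(N^TH+H^TN)\Pi$. We first show that $M$ is injective on $\mathbb R^E$. Suppose that $M(H)=0$. Then $N^TH+H^TN=a\mathbf 1^T+\mathbf 1a^T$ for some vector $a$. For $y\ne0$ and $x\in\mathbb F_2^n$ define

$$
f_y(x)=\sum_{\xi\ne0}(-1)^{\xi\cdot x}H_{\xi y}.
$$

Since $H\in\mathbb R^E$, we have $f_y(x+y)=f_y(x)$. For $x\ne0$ we also have $2(N^TH)_{xy}=f_y(x)+f_y(0)$. It follows that

$$
g(x,y)=f_y(x)+f_y(0)-2a_y
$$

is antisymmetric on pairs of non-zero vectors. For distinct non-zero $x,y$ and $z=x+y$, periodicity and antisymmetry give

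$$
g(x,y)=g(z,y)=-g(y,z)=-g(x,z)=g(z,x)=g(y,x)=-g(x,y).
$$

Thus $g=0$, and $f_y$ is constant on the non-zero vectors. As $f_y(0)=f_y(y)$, it is constant everywhere. Fourier inversion gives $H=0$.

Now let $H\in\mathbb R^E$ with $\langle N,H\rangle=\mathbf 1^TH\mathbf 1=0$, and put $h=\|H\|_F$. Then

$$
\sigma_1(N+H)\ge\frac{\mathbf 1^T(N+H)\mathbf 1}\nu=d,
\qquad
\operatorname{tr}M(H)=2\langle N,H\rangle-\frac{2d}\nu\mathbf 1^TH\mathbf 1=0 .
$$

By injectivity and compactness, $\lambda_{\min}(M(H))\le-\gamma'h$ for some $\gamma'>0$ independent of $H$. For $h>0$, a corresponding unit eigenvector $v$ is orthogonal to $\mathbf 1$. Therefore

$$
\sigma_\nu(N+H)^2\le\|(N+H)v\|^2\le\frac{\nu+1}4-\gamma'h+h^2 .
$$

So $\kappa(N+H)>\kappa(N)$ for $0<h<\gamma'$. Every matrix of $\mathbb R^E$ near $N$ is a positive multiple of $N$ or of such an $N+H$. ∎

## D. Discussion on Smooth Regularization

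The polynomial loss of rank depends on the choice of regularizer. Consider

$$
\tilde r(S)=\|S^TS\|_F^2-\frac1\nu\|S\|_F^4,
$$

a homogeneous form of the usual soft orthogonality penalty. By Cauchy–Schwarz it is non-negative and has the same zeros as $r$. A standard second-order test gives a linear rank bound.

**Proposition D.1.** *Let $E$ be admissible. If $S\ne0$ is a local minimizer of $\tilde r$ among the matrices in $\mathbb R^E$ of the same Frobenius norm, then $\operatorname{rank}S\ge\nu/3$.*

*Proof.* The matrix $S$ locally maximizes the scale-invariant ratio $R(T)=\|T\|_F^4/\|T^TT\|_F^2$, which is at most $\operatorname{rank}T$. Rescale $S$ so that $\|S^TS\|_F^2=\|S\|_F^2=R(S)$. For every $T\ne0$,

$$
f(T):=\|T^TT-I\|_F^2\ge\nu-R(T),
$$

with equality at $S$. So $S$ is a local minimizer of $f$ on $\mathbb R^E$.

Let $P\in\mathbb R^E$ be a permutation matrix. The coefficient of $\varepsilon^2$ in $f(S+\varepsilon P)$ must be non-negative, which gives

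$$
0\le\|S^TP+P^TS\|_F^2+2\operatorname{tr}(S^TS-I)\le6\|S\|_F^2-2\nu .
$$

Hence $\operatorname{rank}S\ge R(S)=\|S\|_F^2\ge\nu/3$. ∎

The two regularizers have the same global minimizers on every admissible mask. At local minimizers the smooth one always keeps a third of the rank, whereas the worst-case rank for the almost smooth one is $\Theta(\sqrt\nu)$.
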